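# A short proof of the selection bias theorem for auctions with normal estimation errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer selects one of $n\ge 3$ offers whose values are i.i.d. and not constant. Each value is estimated with an independent, mean-zero normal error. The standard deviations of the errors are known and not all equal. Suppose the auctioneer subtracts $c$ standard deviations from each estimate and selects the largest result. Bax, Kuratti, McAfee and Romero proved that the expected value of the selected offer, assumed finite, has a positive derivative at $c=0$.

This paper gives a shorter proof, in which one covariance computation replaces their comparison of products of normal densities. The proof also covers standard deviations equal to zero, and it needs no density for the values.

*Keywords:* Auction, Selection bias, Precision weighting

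## 1. Introduction

A seller of online advertising often has to rank offers without knowing what they are worth. An offer may pay per click, for example, so that its value depends on an estimated click rate. Some estimates are much noisier than others, and a noisy estimate can reach the top of the ranking by luck.

Bax et al. (2012) propose penalizing each estimate in proportion to its standard deviation. Their main theorem concerns three or more offers with non-constant i.i.d. values and independent, unbiased normal errors whose variances are not all equal. It says that expected first-price revenue, when finite, has a positive derivative at zero penalty.

This paper proves that theorem by pooling. When two estimates tie, their common value equals any weighted average of them. Given the actual values, the average weighted by precision is independent of their difference. So the question of whether two offers tie separates from the question of whether they beat the other offers. That average is higher when the more accurately estimated offer has the higher value, and this gives the sign of the derivative.

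Section 2 reviews earlier work. Section 3 states the theorem and illustrates the argument. Section 4 compares it with the original proof, and Section 5 concludes. Appendix A contains the complete proof.

## 2. Related work

The closest work is Appendix A of Bax et al. (2012), which is the only earlier proof we know. We keep two of its ideas: writing the derivative as a sum over pairs of offers, and exchanging the two values within a pair. We use none of its intermediate results.

A second line of work asks how well such penalties perform. Azizzadenesheli et al. (2023) show that, in the same model, linear penalties can be arbitrarily worse than the optimal selection rule. Mahdian et al. (2022) design penalties with approximately optimal regret when the values are chosen by an adversary.

A third line concerns maxima of normal variables with unequal variances. Evans et al. (2014) show that among three or more independent normal variables with a common mean, the noisier ones are more likely to be largest. Goldwasser et al. (2025) test whether the largest observation has the largest mean. They condition on the precision-weighted average of two observations and express the winning event through it. Theirs is the closest use we know of the pooling step below. The independence behind that step is classical.

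Summing over the breakpoints of an upper envelope of lines is also a standard device. Frazier et al. (2009) use it to compute knowledge gradients. The contribution here is to combine it with pooling to obtain a short proof of the revenue theorem.

## 3. Theory of selection bias through pooled estimates

This section states the theorem in the model of Bax et al. (2012). Offer $k$ has actual value $\mu_k$ and estimated value

$$X_k=\mu_k+\sigma_kZ_k .$$

Here $\sigma_1,\ldots,\sigma_n\ge0$ are known constants, and $Z_1,\ldots,Z_n$ are independent standard normal variables, independent of $\mu=(\mu_1,\ldots,\mu_n)$. The offer with the highest score $X_k-c\sigma_k$ wins, and expected revenue is

$$r(c)=E\left[\mu_{\arg\max_k (X_k-c\sigma_k)}\right].$$

The rule for breaking ties does not affect $r$. For fixed $c$, two scores can tie with positive probability only if both standard deviations are zero, and then the tied offers have equal values.

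**Theorem 3.1** (Bax et al., 2012). *Let $\mu_1,\ldots,\mu_n$ be i.i.d. and not almost surely constant, and let $r(0)$ be finite. If $n\ge3$ and $\sigma_1,\ldots,\sigma_n$ are not all equal, then $r$ is differentiable at zero and*

$$r'(0)>0 .$$

The original statement leaves two of these conditions implicit, and both are necessary. If the values are constant, then so is $r$. If $r(0)$ is not finite, then the derivative has no meaning.

The proof appears in Appendix A. To see the idea, take the example used by Bax et al.: three offers have standard deviations $0$, $1$ and $2$, and each value is $7$ or $10$ with equal probability. A small penalty settles a near tie between offers 2 and 3 in favor of offer 2. If the tie is for first place, this gains $3$ when $(\mu_2,\mu_3)=(10,7)$ and loses $3$ when $(\mu_2,\mu_3)=(7,10)$.

The difference $X_3-X_2$ has the same density at zero in both cases. At a tie, both estimates equal the pooled estimate $0.8X_2+0.2X_3$. Given the values, the pooled estimate is independent of the difference, because their covariance is $0.2\cdot4-0.8\cdot1=0$. Its mean is $9.4$ in the gaining case and $7.6$ in the losing case, with the same variance. So it beats $X_1$ more often in the gaining case.

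## 4. Comparison with the original proof

The original proof first expresses the derivative through triple integrals, discarding overlaps between near ties as $O(c^2)$. After exchanging values, it must compare two products of normal densities. It centers an integral at the midpoint of the two values, folds the integral by reflection, and applies a pointwise inequality between the products. That inequality is a separate lemma, proved by expanding quadratic forms in two cases.

Pooling removes the integral over the height of the tie, the centering, the folding and the lemma. Bax et al. use the fact that the two tie curves in their Fig. 1 are mirror images. The curves are also translates of each other, and raising a score cannot hurt its chance of winning. The zero covariance in Eq. (1) below exhibits this translation without writing down either curve.

The same independence gives an exact formula for $r(c)-r(0)$, so there is no $O(c^2)$ remainder to justify. The original calculation divides by each $\sigma_k$. The argument here does not, so it applies directly to offers of known value, such as offer 1 in the example.

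## 5. Conclusion

Theorem 3.1 rests on two properties of the precision-weighted average of two independent normal estimates. It is independent of their difference, and it puts more than half its weight on the more accurate estimate.

The result is local in $c$. Eq. (2) below holds for every $c$, and a natural next step is to use it to study the best size of the penalty. Another question is which non-normal errors lead to the same conclusion, since the independence used here comes from normality.

## Appendix A. Proof of Theorem 3.1

**Proof.** Number the offers so that $\sigma_1\le\cdots\le\sigma_n$, and award ties to the lower index. View the scores $L_k(t)=X_k-t\sigma_k$ as lines in $t$. As $t$ increases, the lead can pass from offer $i$ to offer $j$ only if $\sigma_j<\sigma_i$, and only at the crossing time $T=(X_i-X_j)/(\sigma_i-\sigma_j)$.

*Pool the pair.* Fix such a pair, let $k$ range over the other offers, and condition on $\mu$. Define the pooled line

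$$L=\lambda L_j+(1-\lambda)L_i,\qquad \lambda=\frac{\sigma_i^2}{\sigma_i^2+\sigma_j^2}>\frac12 .$$

Then

$$\operatorname{Cov}\bigl(X_i-X_j,\,L(0)\bigr)=(1-\lambda)\sigma_i^2-\lambda\sigma_j^2=0. \tag{1}$$

The intercepts are jointly normal and the slopes are fixed, so $T$ is independent of the collection $(L,(L_k)_k)$. Say that $L$ *wins at* $t$ if $L(t)$, entered as offer $j$'s score, beats every $L_k(t)$. Let $q_\mu(t)$ be the probability of this event, and let $g_\mu$ be the density of $T$.

For fixed $t$, the difference $L(t)-L_k(t)$ is almost surely nonzero unless $\sigma_j=\sigma_k=0$. In that case $L=L_j$ and the difference does not depend on $t$. Hence $q_\mu$ is continuous. Also, by independence, almost surely any $L_k$ that meets $L$ at $T$ is identical to $L_j$. Since $L(T)=L_i(T)=L_j(T)$, almost surely the lead passes from $i$ to $j$ if and only if $L$ wins at $T$.

*Sum the changes.* Each such change of lead adds $\mu_j-\mu_i$ to the winner's value. So, with $g_\mu$ and $q_\mu$ depending on the pair,

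$$r(c)-r(0)=\sum_{(i,j):\,\sigma_j<\sigma_i}\int_0^c E\bigl[(\mu_j-\mu_i)\,g_\mu(t)\,q_\mu(t)\bigr]\,dt. \tag{2}$$

Here $g_\mu$ is a normal density with fixed variance and mean $(\mu_i-\mu_j)/(\sigma_i-\sigma_j)$. Thus $(\mu_j-\mu_i)g_\mu(t)$ is bounded, uniformly over all $\mu$ and bounded $t$. This justifies Fubini's theorem in Eq. (2) and makes each integrand continuous. So $r'(0)$ exists and is the sum of the integrands at $t=0$.

*Exchange the values.* Let $\mu'$ be $\mu$ with $\mu_i$ and $\mu_j$ exchanged. It has the same distribution as $\mu$. Also $g_{\mu'}(0)=g_\mu(0)$, because the exchange only negates the mean of $T$. Matching each outcome in which $\mu_j<\mu_i$ with its exchange gives

$$r'(0)=\sum_{(i,j):\,\sigma_j<\sigma_i}E\Bigl[(\mu_j-\mu_i)^+\,g_\mu(0)\,\bigl(q_\mu(0)-q_{\mu'}(0)\bigr)\Bigr], \tag{3}$$

where $x^+=\max(x,0)$. Suppose $\mu_j>\mu_i$, and hold the errors fixed. The exchange lowers $L(0)$ by $\delta=(2\lambda-1)(\mu_j-\mu_i)>0$ and leaves every other offer's estimate unchanged. So $q_\mu(0)\ge q_{\mu'}(0)$, and every term in Eq. (3) is nonnegative.

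*Find a positive term.* Take $j=1$ and $i=n$. Since the values are i.i.d. and not constant, the event $\mu_1\ge\cdots\ge\mu_{n-1}>\mu_n$ has positive probability. Fix $\mu$ in this event. Since $n\ge3$, we can set $M=\max(X_2,\ldots,X_{n-1})$, and

$$q_\mu(0)-q_{\mu'}(0)=\Pr\bigl\{M\in(L(0)-\delta,\;L(0)]\;\big|\;\mu\bigr\}.$$

If $\sigma_1>0$, this is positive because $L(0)$ is a nondegenerate normal variable independent of $M$. If $\sigma_1=0$, it is positive because the interval is $(\mu_n,\mu_1]$, which contains the means of the independent normal or constant variables $X_2,\ldots,X_{n-1}$. Since $g_\mu(0)>0$, we conclude that $r'(0)>0$. ∎

Bax et al. also observe that a small penalty improves *selectivity*, the probability that the winner has the largest actual value. Under the hypotheses of Theorem 3.1, the same proof gives this. Let $U_k$ be the indicator that $\mu_k=\max(\mu_1,\ldots,\mu_n)$, and replace the factor $\mu_j-\mu_i$ in Eqs. (2) and (3) by $U_j-U_i$. The new factor is bounded and changes sign under the exchange. It is positive only if $\mu_j>\mu_i$, and it equals one on the event used in the last step. So selectivity also has a positive derivative at zero.
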